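\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uex}{u^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{When does learning a nonlocal weight\\ improve the order of convergence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal regularization with a learned distance dependent weight is compared with regularization by a fractional order Sobolev seminorm as the noise level tends to zero. The setting is the elliptic model problem of Holler and Kunisch with white noise. The ground truths are Weierstrass functions with frequency ratio $\lambda>1$ and arbitrary phases. It is proved that on an interval learning the weight improves the order of convergence if and only if $\lambda$ is algebraic. The improvement is determined, up to factors independent of $\lambda$, by the degree and the Mahler measure of $\lambda$. For integer $\lambda$ a suitable weight attains the minimax rate among all reconstruction methods. In dimensions two and three the order never improves. The negative results hold even if the weight is fitted to the realization of the noise.
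\end{abstract}

\section{Introduction}
This work is about how much can be gained by learning the weight $\sigma\ge0$ in the nonlocal energy seminorm
\begin{equation}\label{eq:seminorm}
|u|_\sigma^2=\iint_{\Omega\times\Omega}\frac{|u(x)-u(y)|^2}{|x-y|^{N+2s}}\,\sigma(|x-y|)\dd x\dd y .
\end{equation}
Here $\Omega\subset\R^N$ and $s\in(0,1)$. Given a forward operator $S$ and a measurement $y_\eps$ of $S\uex$ with noise level $\eps$, the reconstruction $u_\sigma$ solves
\begin{equation}\label{eq:lower}
\min_{u\in H^s(\Omega)}\|Su-y_\eps\|_{L^2(\Omega)}^2+|u|_\sigma^2 .
\end{equation}
Constant weights give regularization with the Sobolev seminorm of order $s$.

\paragraph{The learning problem}
Holler and Kunisch \cite{HK} choose $\sigma$ by minimizing the mean of $\|u_\sigma-\uex\|_{L^2(\Omega)}^2$ over a training set. In their experiments $\Omega=(0,1)$ and $S=(I-\rho\Delta)^{-1}$ with Neumann conditions. For $s=0.1$ and cosines with a fixed period and random phases, the learned weight has peaks at the multiples of the period, and the mean squared error is about half of that of the best constant weight. This raises the question whether such peaks only improve constants, or whether they can change the order of convergence as $\eps\to0$.

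We study this question for the multiscale version of that experiment. The ground truths are the Weierstrass functions
\begin{equation}\label{eq:truth}
\uex(x)=\sum_{j\ge0}\lambda^{-j\beta}\cos(2\pi\lambda^jx_1+\vartheta_j),
\end{equation}
where $\lambda>1$ and $\beta\in(0,1)$ are fixed and the phases $\vartheta_j$ are arbitrary. For $s>\beta$ the best constant weight gives the order $\theta_N=\beta/(\beta+2+N/2)$, whatever the value of $\lambda$. For learned weights we prove the following (Theorem~\ref{thm:main}).
\begin{enumerate}[label=\roman*)]
\item If $N=1$, the order exceeds $\theta_1$ if and only if $\lambda$ is algebraic. Up to factors depending only on $\beta$, the excess equals $1/D(\lambda)$, where
\begin{equation}\label{eq:D}
D(\lambda)=\deg\lambda-1+\frac{\log M(\lambda)}{\log\lambda}.
\end{equation}
Here $M(\lambda)$ is the Mahler measure, and $D(\lambda)=\infty$ for transcendental $\lambda$.
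\item If $N=1$ and $\lambda$ is an integer, there are weights with order $\beta/(\beta+2)$. No reconstruction method does better uniformly in the phases.
\item If $N\in\{2,3\}$, the order does not exceed $\theta_N$ for any $\lambda$.
\end{enumerate}

The mechanism is as follows. A peak of $\sigma$ at a distance $p$ damps the noise at all frequencies $k$ for which $kp$ is far from $\Z$. It spares $\uex$ if $p$ is an almost period of all terms of \eqref{eq:truth} in a wide band below the resolution limit. Conversely, we show that without such almost periods no weight helps. Whether they exist is a question about the fractional parts of the numbers $p\lambda^j$.

Section~2 fixes the setting and provides an error estimate. Section~3 contains the lower bound, and Section~4 the construction of weights which exploit almost periods. In Section~5 we determine the size of the smallest almost period and deduce the main result.

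\paragraph{Related work}
The closest work is \cite{HK}, where existence of optimal weights and optimality conditions are established at a fixed noise level. The idea of placing peaks at periods comes from the experiments there. Bilevel learning of other parameters in nonlocal models is studied in \cite{DFKS}. The best regularizer among generalized Tikhonov penalties is identified in \cite{ADLRS}, together with bounds in terms of the size of the training set. It is given by the mean and the covariance of the ground truth, and it need not have the form \eqref{eq:seminorm}. Convergence rates for a fixed penalty are classical \cite{Natterer,BHMR}; see \cite{MP} for fractional penalties. We are not aware of earlier upper or lower bounds which decide whether the class \eqref{eq:seminorm} can beat these rates. One difficulty is that on a bounded domain the nonlocal operator does not commute with $S$.

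That oscillating radial kernels behave differently for $N=1$ and $N\ge2$ is known from compactness results \cite{Ponce}. The operator used for integer $\lambda$ is modelled on the Vladimirov operator \cite{VVZ}. Our arithmetic arguments adapt the recurrence and trace methods of Thue and Pisot, see \cite{Pisot} and \cite[Chapter~2]{Bugeaud}. There one multiplier serves for all powers of $\lambda$, which singles out Pisot and Salem numbers. Here the multiplier may change with the band, and all algebraic numbers appear.

\section{Nonlocal regularization with white noise}
\subsection{Problem setting}
Let $N\in\{1,2,3\}$ and let $\Omega\subset\R^N$ be an open ball of diameter one, with $\Omega=(0,1)$ if $N=1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$. Fix $\rho>0$, let $A=I-\rho\Delta$ with Neumann conditions, and let $S=A^{-1}$. Let $(\phi_k)_{k\ge0}$ be an orthonormal basis with $A\phi_k=\alpha_k\phi_k$ and $\alpha_0\le\alpha_1\le\cdots$. By Weyl's law $\alpha_k\asymp(1+k)^{2/N}$, so $S$ is a Hilbert--Schmidt operator. For $N=1$ and $k\ge1$ we take $\phi_k=\sqrt2\cos(\pi kx)$.

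We write $n_j=\lambda^j$ and $w_j(x)=\cos(2\pi n_jx_1+\vartheta_j)$, so that $\uex=\sum_jn_j^{-\beta}w_j$. All subseries of this series are bounded in $C^\beta(\R^N)$, uniformly in the phases. Constants $c,C>0$, and the meaning of ``sufficiently large'', may depend on $N,\rho,s,\beta,\lambda$ and on quantities declared to be fixed. They never depend on the phases, the weight or the noise level.

Like a regularization parameter, the bounds on the weight must be allowed to vary with the noise level. We therefore use the union of the admissible sets of \cite{HK},
\[
W=\{\sigma\in L^\infty((0,1)):\ \sigma\ge0,\ \operatorname{ess\,inf}_{(0,\delta)}\sigma>0\text{ for some }\delta>0\}.
\]
For $\sigma\in W$ let $\langle\cdot,\cdot\rangle_\sigma$ be the bilinear form of \eqref{eq:seminorm}, and put
\[
a(u,v)=\langle Su,Sv\rangle+\langle u,v\rangle_\sigma,\qquad a(v)=a(v,v).
\]
Since $S$ is injective, $a(\cdot)^{1/2}$ is an equivalent norm on $H^s(\Omega)$ \cite[Section~3.2]{HK}.

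The data are $y_\eps=S\uex+\eps\xi$, where $\xi$ is Gaussian white noise. This is the continuous version of the pointwise independent noise in \cite{HK}. Almost surely $S\xi\in L^2(\Omega)$, and \eqref{eq:lower} is understood through its optimality condition: $u_\sigma\in H^s(\Omega)$ is the unique solution of
\begin{equation}\label{eq:opt}
\langle u_\sigma,v\rangle_\sigma=\langle\uex-u_\sigma,S^2v\rangle+\eps\langle S\xi,v\rangle\qquad\text{for all }v\in H^s(\Omega).
\end{equation}

\begin{definition}[order of convergence]
For $V\subset W$ let
\[
\underline e_V(\eps)=\inf_\vartheta\,\E\inf_{\sigma\in V}\|u_\sigma-\uex\|,\qquad
\overline e_V(\eps)=\inf_{\sigma\in V}\sup_\vartheta\big(\E\|u_\sigma-\uex\|^2\big)^{1/2},
\]
and
\[
\theta^-(V)=\liminf_{\eps\to0}\frac{\log\overline e_V(\eps)}{\log\eps},\qquad
\theta^+(V)=\limsup_{\eps\to0}\frac{\log\underline e_V(\eps)}{\log\eps}.
\]
\end{definition}

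The infimum inside the expectation is upper semicontinuous in $S\xi$, hence measurable. Clearly $\underline e_V\le\overline e_V$ and $\theta^-(V)\le\theta^+(V)$. In $\underline e_V$ the weight is fitted to one ground truth and one realization of the noise. In $\overline e_V$ one weight has to serve for all of them. For a training set of any size from the family \eqref{eq:truth}, the expected minimal mean squared training error lies between $\underline e_V^{\,2}$ and $\overline e_V^{\,2}$. So does the minimal mean squared validation error for any distribution of the phases.

\subsection{Preliminaries}
For $z\in\R^N$ put $\Omega_z=\Omega\cap(\Omega-z)$ and
\begin{equation}\label{eq:Ez}
\begin{split}
E_z(f,v)&=\int_{\Omega_z}\big(f(x)-f(x+z)\big)\big(v(x)-v(x+z)\big)\dd x\\
&=\sum_\pm\int_{\Omega_{\pm z}}\big(f(x)-f(x\pm z)\big)v(x)\dd x .
\end{split}
\end{equation}
Let $E_r$ be the mean of $E_z$ over $|z|=r$, and let $E_r(v)=E_r(v,v)$. For $N=1$ the two notations agree, since $E_z=E_{-z}$. In polar coordinates,
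\[
\langle f,v\rangle_\sigma=\int_0^1E_r(f,v)\dd\mu_\sigma(r),\qquad \mathrm{d}\mu_\sigma(r)=|\mathbb S^{N-1}|\,\sigma(r)r^{-1-2s}\dd r .
\]

For $n\ge1$ let $P_n$ be the orthogonal projection onto the span of the $\phi_k$ with $\alpha_k\le1+\rho\pi^2n^2$. Let $u_\le$ and $u_>$ be the parts of the series for $\uex$ with $n_j\le n$ and $n_j>n$. We decompose
\begin{equation}\label{eq:split}
\uex=u_\le+\zeta+g,\qquad\zeta=P_nu_>,\qquad \|\zeta\|+\|g\|+n^2\|Sg\|\le Cn^{-\beta}.
\end{equation}
If $N=1$, then $|\langle w_j,\phi_k\rangle|\le C/n_j$ for $k\le n<n_j$. Hence in this case
\begin{equation}\label{eq:zeta}
\|\zeta\|+n^{-1}\|\zeta'\|\le Cn^{-\beta-1/2}.
\end{equation}

For a linear functional $F$ on $H^s(\Omega)$ let $\|F\|_*=\sup_{v\ne0}|F(v)|/a(v)^{1/2}$. Elements of $L^2(\Omega)$ are regarded as functionals in the usual way.

\begin{lemma}[error estimate]\label{lem:error}
Let $C_0$ be fixed, and let $\sigma\in W$ and $n\ge1$ satisfy
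\begin{equation}\label{eq:coercive}
\|v\|^2\le C_0n^4a(v)\qquad\text{for all }v\in H^s(\Omega).
\end{equation}
Put $\nu_k=\alpha_k^{-2}\|\phi_k\|_*^2$. Then $\nu_k\le\min\{1,C_0n^4\alpha_k^{-2}\}$ and
\[
\big(\E\|u_\sigma-\uex\|^2\big)^{1/2}\le C\Big(n^{-\beta}+n^2\|\langle u_\le+\zeta,\cdot\rangle_\sigma\|_*+\eps n^2\Big(\sum_k\nu_k\Big)^{1/2}\Big).
\]
\end{lemma}
\begin{proof}
The bounds on $\nu_k$ follow from $|\langle\phi_k,v\rangle|\le\min\{\alpha_k\|Sv\|,\|v\|\}$. Let $f=u_\le+\zeta$. By \eqref{eq:opt},
\[
a(u_\sigma-f,v)=\langle Sg,Sv\rangle-\langle f,v\rangle_\sigma+\eps\langle S\xi,v\rangle .
\]
Taking $v=u_\sigma-f$ and using \eqref{eq:coercive} gives
\[
\|u_\sigma-f\|\le Cn^2\big(\|Sg\|+\|\langle f,\cdot\rangle_\sigma\|_*+\eps\|S\xi\|_*\big).
\]
Since $\|\cdot\|_*$ is a Hilbert norm, $\E\|S\xi\|_*^2=\sum_k\nu_k$. Now use \eqref{eq:split}.
\end{proof}

The next statement is a standard rate, included for comparison.

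\begin{proposition}\label{prop:sobolev}
If $s>\beta$ and $V$ is the set of positive constant weights, then $\overline e_V(\eps)\le C\eps^{\theta_N}$ for small $\eps$.
\end{proposition}
\begin{proof}
Let $\sigma\equiv n^{-4-2s}$. By interpolation between $L^2(\Omega)$ and $H^1(\Omega)$, the norms $\|A^{s/2}v\|$ and $\|v\|_{H^s}$ are equivalent. Thus $1\le n^4\alpha_k^{-2}+n^{-2s}\alpha_k^s$ implies \eqref{eq:coercive} for large $n$. Moreover $|w_j|_{H^s}\le Cn_j^s$ and $|\zeta|_{H^s}\le Cn^s\|\zeta\|$, so $|u_\le+\zeta|_\sigma\le Cn^{-2-\beta}$. Weyl's law gives $\sum_k\nu_k\le Cn^N$. By Lemma~\ref{lem:error} the error is at most $C(n^{-\beta}+\eps n^{2+N/2})$. Choose $n$ such that $\eps=n^{-\beta-2-N/2}$.
\end{proof}

\section{Nonresonant weights}
\subsection{Preliminaries}
Let $\omega_n(r)=\min\{1,n^2r^2\}$.

\begin{definition}[nonresonance]
Let $n$ be one of the frequencies $n_j$, let $1\le K\le n$, and let $J=\{j:n/K\le n_j\le n\}$. Denote by $\Phi(r)$ the mean of $\sum_{j\in J}\sin^2(\pi n_jz_1)$ over $|z|=r$. A weight $\sigma\in W$ is \emph{$(n,K)$-nonresonant} if
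\[
\int_0^R\Phi\dd\mu_\sigma\ge K^{-2}\int_0^R\omega_n\dd\mu_\sigma\qquad\text{for all }R\in(0,1).
\]
\end{definition}

\begin{lemma}\label{lem:nonres}
For sufficiently large $K$, a weight $\sigma\in W$ is $(n,K)$-nonresonant in each of the following cases:
\begin{enumerate}[label=\roman*)]
\item $N\ge2$;
\item $N=1$ and $\sigma$ is nonincreasing;
\item $N=1$ and no $p\in[1/(2n),1]$ satisfies $\dist(pn_j,\Z)\le1/K$ for all $j\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) The mean of $\sin^2(\pi z_1)$ over $|z|=t$ is continuous and positive for $t>0$. It behaves like $\pi^2t^2/N$ as $t\to0$, and it tends to $1/2$ as $t\to\infty$ by the Riemann--Lebesgue lemma. Hence $\Phi\ge c\,\omega_n$.

ii) The density of $\mu_\sigma$ on $(0,R)$ is a superposition of indicator functions of intervals $(0,R')$. For every $R'>0$ we have $\int_0^{R'}\sin^2(\pi nr)\dd r\ge c\int_0^{R'}\omega_n\dd r$.

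iii) We have $\Phi(r)\ge4n^2r^2$ for $r\le1/(2n)$, and $\Phi(r)\ge4K^{-2}$ otherwise.
\end{proof}

For $v\in C_c^2(\Omega)$ put $[v]_n=\|v\|_\infty+n^{-2}\|D^2v\|_\infty$. Suppose that the support of $v$ has distance greater than $1/n$ from $\partial\Omega$. Exchanging the roles of $f$ and $v$ in \eqref{eq:Ez}, we obtain
\begin{align}
E_z(f,v)&=\langle f,\,2v-v(\cdot+z)-v(\cdot-z)\rangle&&\text{if }|z|\le1/n,\label{eq:second}\\
|E_z(f,v)|&\le C\omega_n(|z|)\,[v]_n\|f\|&&\text{for all }z.\label{eq:crude}
\end{align}
The following test functions isolate one frequency of $\uex$.

\begin{lemma}\label{lem:test}
Fix $\chi\in C_c^\infty(\Omega)$, radial about the center of $\Omega$. Put $\kappa(|z|)=\int_{\Omega_z}\chi$ and
\[
v_j=(1+4\pi^2\rho n_j^2)^{-2}A^2(\chi w_j).
\]
For large $j$ we have $[v_j]_{n_j}+n_j^2\|Sv_j\|+n_j^4\|S^2v_j\|\le C$. Moreover, for all $z\in\R^N$ and $f\in L^2(\Omega)$,
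\[
\big|E_z(f,v_j)-2\kappa(|z|)\,n_j^{-\beta}\sin^2(\pi n_jz_1)\big|\le C\omega_{n_j}(|z|)\big(n_j^{-1}+\|f-\uex\|\big).
\]
\end{lemma}
\begin{proof}
Leibniz' rule gives the first claim and also $[v_j-\chi w_j]_{n_j}\le C/n_j$. By \eqref{eq:crude} it therefore suffices to prove the second claim with $E_z(\uex,\chi w_j)$ in place of $E_z(f,v_j)$. We use that $|n_l-n_j|\ge c\max\{n_l,n_j\}$ for $l\ne j$.

Let $|z|>1/n_j$. The product $(w_l(x)-w_l(x\pm z))w_j(x)$ equals $\delta_{lj}\sin^2(\pi n_jz_1)$ plus at most four cosines in $x_1$, with bounded amplitudes and frequencies at least $cn_j$. The sets $\Omega_{\pm z}$ are convex. One integration by parts in $x_1$ shows that the integral of $\chi$ times such a cosine over $\Omega_{\pm z}$ is at most $C/n_j$ in modulus. The claim follows from \eqref{eq:Ez} and $\sum_ln_l^{-\beta}<\infty$.

Let $|z|\le1/n_j$. Then $\operatorname{supp}\chi\subset\Omega_{\pm z}$, so $\kappa(|z|)=\int\chi$ and
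\[
E_z(w_l,\chi w_j)=4\sin^2(\pi n_lz_1)\int\chi w_lw_j .
\]
Two integrations by parts give $|\int\chi w_lw_j-\frac12\delta_{lj}\int\chi|\le Cn_l^{-2}$. The total error is thus at most $C|z|^2\sum_ln_l^{-\beta}\le Cn_j^{-2}\omega_{n_j}(|z|)$.
\end{proof}

\subsection{A lower bound}
\begin{theorem}\label{thm:lower}
Fix $0<\tau\le(1-\beta)/10$. Let $n$ be a sufficiently large element of $(n_j)$, let $K=n^\tau$, and let
\begin{equation}\label{eq:range}
K^4n^{-\beta-2-N/2}\le\eps\le K^{-1}n^{-\beta-2}.
\end{equation}
Then for every choice of the phases the following holds with probability at least $1/2$: all $(n,K)$-nonresonant weights satisfy
\[
\|u_\sigma-\uex\|>n^{-\beta}K^{-3}.
\]
\end{theorem}
\begin{proof}
We show that a nonresonant weight which reproduces $\uex$ must be small, and then too small to suppress the noise. There are four steps.

\smallskip\noindent\textbf{Step 1: Test functions.}
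Let $m=\lceil7/\tau\rceil$ and fix $1>R_0>\dots>R_{m+1}=3/4$. For $0\le i\le m$ fix a radial $\chi_i\in C_c^\infty(\Omega)$ which is positive in the concentric open ball of radius $R_i-1/2$ and vanishes outside. The associated function $\kappa_i$ is nonnegative, and $\kappa_i\ge c$ on $[0,R_{i+1}]$. Let $v^i=\sum_{j\in J}n_j^\beta v_j$, where the $v_j$ are formed with $\chi_i$. Then $E_r(\cdot,v^i)=0$ for $r\ge R_i$. By Lemma~\ref{lem:test} and \eqref{eq:crude},
\begin{equation}\label{eq:vi}
\|Sv^i\|\le CK^2n^{\beta-2},\quad\|S^2v^i\|\le CK^4n^{\beta-4},\quad E_r(v^i)\le Cn^{2\beta}\omega_n(r).
\end{equation}

Next choose at least $cn^N$ disjoint balls $B_l$ of radius $1/n$, with centers $x_l$, inside the concentric ball of radius $1/4$. Fix a smooth $\psi\ne0$ supported in the unit ball, and put $\psi_l=n^{-4}\psi(n(\cdot-x_l))$ and $g_l=A^2\psi_l$. The variables $\langle S\xi,g_l\rangle=\langle\xi,A\psi_l\rangle$ are independent, identically distributed centered Gaussians. Their standard deviation is $\|A\psi_l\|\ge\rho\|\Delta\psi_l\|\ge cn^{-2-N/2}$. By Chebyshev's inequality, for suitable constants the event
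\begin{equation}\label{eq:event}
\begin{gathered}
\|S\xi\|\le C,\qquad|\langle S\xi,v^i\rangle|\le C\|Sv^i\|\quad(0\le i\le m),\\
\sum_l|\langle S\xi,g_l\rangle|\ge cn^{N/2-2}
\end{gathered}
\end{equation}
has probability at least $1/2$. It does not involve $\sigma$.

Assume from now on that \eqref{eq:event} holds and that some $(n,K)$-nonresonant $\sigma$ satisfies $\|u_\sigma-\uex\|\le n^{-\beta}K^{-3}$. Since $(n/K)^{\beta-1}\le K^{-3}$, Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:key}
E_r(u_\sigma,v^i)\ge2\kappa_i(r)\Phi(r)-CK^{-3}\omega_n(r).
\end{equation}
Put $Z_i=\int_0^{R_i}\omega_n\dd\mu_\sigma$. These numbers are finite, because $\sigma$ is bounded and $s<1$.

\smallskip\noindent\textbf{Step 2: A rough bound on the weight.}
Taking $v=u_\sigma$ in \eqref{eq:opt} shows $|u_\sigma|_\sigma\le C$. Integrate \eqref{eq:key} with $i=0$ over $(0,R_1)$. Nonresonance, the Cauchy--Schwarz inequality and \eqref{eq:vi} give
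\[
(cK^{-2}-CK^{-3})Z_1\le\int_0^{R_1}E_r(u_\sigma,v^0)\dd\mu_\sigma\le Cn^\beta Z_1^{1/2}.
\]
Hence $Z_1\le CK^4n^{2\beta}\le Cn^3$.

\smallskip\noindent\textbf{Step 3: Iteration.}
By \eqref{eq:opt}, \eqref{eq:vi}, \eqref{eq:event} and the upper bound in \eqref{eq:range}, we have $\langle u_\sigma,v^i\rangle_\sigma\le CKn^{-4}$. On the other hand, integrating \eqref{eq:key} over $(0,R_i)$ gives
\[
\langle u_\sigma,v^i\rangle_\sigma\ge cK^{-2}Z_{i+1}-CK^{-3}Z_i .
\]
Therefore $Z_{i+1}\le CK^{-1}Z_i+CK^3n^{-4}$ for $1\le i\le m$. As $K^{-m}\le n^{-7}$, Step~2 yields
\begin{equation}\label{eq:small}
Z_{m+1}=\int_0^{3/4}\omega_n\dd\mu_\sigma\le CK^3n^{-4}.
\end{equation}

\smallskip\noindent\textbf{Step 4: Testing with the noise.}
Let $v=\sum_l\operatorname{sign}(\langle S\xi,g_l\rangle)\,g_l$. Then $[v]_n\le C$, $\|S^2v\|\le Cn^{-4}$, and $E_r(\cdot,v)=0$ for $r\ge3/4$. We claim that
\begin{equation}\label{eq:holder}
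|E_z(\uex,v)|\le Cn^{-\beta}\omega_n(|z|).
\end{equation}
If $|z|\le1/n$, we use \eqref{eq:second}. The second difference of $g_l$ has integral zero, is bounded by $Cn^2|z|^2$, and is supported in a ball of radius $2/n$. Since $\uex\in C^\beta$, each of the at most $Cn^N$ indices $l$ contributes at most $Cn^{-\beta-N}n^2|z|^2$.

If $|z|>1/n$, we use \eqref{eq:Ez}. Since $|\int g_l|=|\int\psi_l|\le Cn^{-4-N}$, a ball $B_l\subset\Omega_{\pm z}$ contributes at most $Cn^{-\beta-N}$. At most $Cn^{N-1}$ balls meet $\partial\Omega_{\pm z}$, and each of them contributes at most $Cn^{-N}$. This proves \eqref{eq:holder}.

By \eqref{eq:crude}, the bound \eqref{eq:holder} also holds with $u_\sigma$ in place of $\uex$. Now \eqref{eq:event}, \eqref{eq:opt} and \eqref{eq:small} give
\[
c\,\eps n^{N/2-2}\le\langle u_\sigma,v\rangle_\sigma+\langle u_\sigma-\uex,S^2v\rangle\le CK^3n^{-\beta-4}.
\]
For large $n$ this contradicts the lower bound in \eqref{eq:range}.
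\end{proof}

\begin{corollary}\label{cor:lower}
Let $0<\tau\le(1-\beta)/10$ and $V\subset W$. Suppose that for all large $n$ in $(n_j)$ every $\sigma\in V$ is $(n,n^\tau)$-nonresonant. Then $\theta^+(V)\le\theta_N+2\tau$.
\end{corollary}
\begin{proof}
Let $b=\beta+2+N/2$. For small $\eps$ take the least $n$ in $(n_j)$ with $n^{4\tau-b}\le\eps$. Then $\eps\asymp n^{4\tau-b}$, and \eqref{eq:range} holds because $5\tau<1/2$. Thus $\underline e_V(\eps)\ge\frac12n^{-\beta-3\tau}$ and
\[
\theta^+(V)\le\frac{\beta+3\tau}{b-4\tau}=\theta_N+\tau\,\frac{3+4\theta_N}{b-4\tau}.
\]
The last fraction is less than $2$, since $\theta_N<2/7$ and $b-4\tau>21/10$.
\end{proof}

\section{Resonant weights}
In this section $N=1$.

\subsection{A single peak}
One short almost period is enough to reduce the effect of the noise.

\begin{theorem}\label{thm:peak}
Let $n\ge16$, $1\le K\le n^{1/2}$ and $K^{1/4}/n\le p\le n^{-1/2}$. Suppose that $\dist(pn_j,\Z)\le1/K$ whenever $n/K\le n_j\le n$. Put $T=K^{(1-\beta)/2}$, $U=(p,p+n^{-2})$, and $\sigma=\sigma_0+\sigma_1\in W$, where
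\[
\sigma_0=n^{-4-2s}\mathbf 1_{(0,1/n)},\qquad\sigma_1(r)=\tfrac12T^2n^{-2}r^{1+2s}\mathbf 1_U(r).
\]
Then, with $C$ independent of $n$, $K$ and $p$,
\[
\big(\E\|u_\sigma-\uex\|^2\big)^{1/2}\le C\big(n^{-\beta}+\eps n^{5/2}K^{-(1-\beta)/8}\big).
\]
\end{theorem}
\begin{proof}
Note that $\langle\cdot,\cdot\rangle_{\sigma_1}$ is $T^2n^{-4}$ times the mean of $E_r$ over $r\in U$. For $r\in U$ we have $r\le2n^{-1/2}\le2T^{-2}$. We estimate the quantities in Lemma~\ref{lem:error} in three steps.

\smallskip\noindent\textbf{Step 1: Coercivity.}
Divide $\Omega$ into $m=\lceil n\rceil$ equal cells $\Omega^i$, and let $\bar v$ be the cellwise mean of $v$. Then
\[
\|v-\bar v\|^2=\frac m2\sum_i\iint_{\Omega^i\times\Omega^i}|v(x)-v(y)|^2\dd x\dd y\le n^4|v|_{\sigma_0}^2 .
\]
The function $\varphi=2\bar v\sin^2(\pi mx)$ lies in the domain of $A$, and $\|\varphi\|+n^{-2}\|A\varphi\|\le C\|\bar v\|$. Hence
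\[
\|\bar v\|^2=\langle\bar v,\varphi\rangle=\langle Sv,A\varphi\rangle-\langle v-\bar v,\varphi\rangle\le Cn^2a(v)^{1/2}\|\bar v\|.
\]
This proves \eqref{eq:coercive}. It follows that
\begin{equation}\label{eq:dual}
\|F\|_*\le Cn^2\|F\|\qquad\text{and}\qquad\|F\|_*\le Cn\|F\|_{H^1}.
\end{equation}
For the second bound use $|\langle F,v\rangle|\le\|AP_nF\|\,\|Sv\|+\|F-P_nF\|\,\|v\|$.

\smallskip\noindent\textbf{Step 2: Bias.}
Let $f=u_\le+\zeta$. We show that $\|\langle f,\cdot\rangle_\sigma\|_*\le Cn^{-2-\beta}$. From $E_r(f)\le r^2\|f'\|^2$ and $\|f'\|\le Cn^{1-\beta}$ we get $|f|_{\sigma_0}\le Cn^{-2-\beta}$. By \eqref{eq:zeta},
\[
|\zeta|_{\sigma_1}\le2Tn^{-2}\|\zeta\|\le Cn^{-2-\beta}.
\]
Write $u_\le=f_1+f_2$, where $f_1$ contains the frequencies $n_j<n/K$. For $r\in U$ the frequencies of $f_2$ satisfy $\dist(rn_j,\Z)\le2/K$. Therefore
\[
|f_2|_{\sigma_1}\le CTn^{-2}(n/K)^{-\beta}K^{-1}=Cn^{-2-\beta}T^{-1}.
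\]
These three terms are thus controlled by the Cauchy--Schwarz inequality, and only $\langle f_1,\cdot\rangle_{\sigma_1}$ remains.

By \eqref{eq:Ez}, $E_r(f_1,v)=\langle F_++F_-,v\rangle$ with $F_\pm=\mathbf 1_{\Omega_{\pm r}}(f_1-f_1(\cdot\pm r))$. We have $\|f_1-f_1(\cdot\pm r)\|_\infty\le Cr^\beta$ and $\|f_1'\|_\infty\le Cn^{1-\beta}T^{-2}$. Replace the jump of the indicator function by a linear ramp of width $1/n$. This changes $F_\pm$ by at most $Cr^\beta n^{-1/2}$ in $L^2(\Omega)$, and the new function has $H^1$ norm at most $C(r^\beta n^{1/2}+n^{1-\beta}T^{-2})$. Hence \eqref{eq:dual} gives
\[
T^2n^{-4}\|E_r(f_1,\cdot)\|_*\le C\big(T^2r^\beta n^{-5/2}+n^{-2-\beta}\big)\le Cn^{-2-\beta},
\]
because $T^2\le n^{(1-\beta)/2}$ and $r\le2n^{-1/2}$. It remains to average over $r\in U$.

\smallskip\noindent\textbf{Step 3: Variance.}
Let $k\ge1$. By \eqref{eq:Ez}, $E_r(\phi_k,v)$ differs from $4\sin^2(\pi kr/2)\langle\phi_k,v\rangle$ by integrals of $(\phi_k-\phi_k(\cdot\pm r))v$ over two intervals of length $r$. Since $|\phi_k-\phi_k(\cdot\pm r)|\le2\sqrt2\,|\sin(\pi kr/2)|$, we obtain
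\[
\sin^2(\pi kr/2)\,\langle\phi_k,v\rangle^2\le C\big(E_r(v)+r\|v\|^2\big).
\]
For $k\le nT$ and $r\in U$ we have $k|r-p|\le T/n\le1/T$. Averaging over $U$ and using \eqref{eq:coercive} gives $\sin^2(\pi kp/2)\|\phi_k\|_*^2\le Cn^4T^{-2}$. With $k_0=nT^{-1/2}$ this means
\[
\nu_k\le C\min\Big\{1,\frac{(k_0/k)^4}{\dist(kp/2,\Z)^2}\Big\}\qquad\text{for }1\le k\le nT .
\]
Note that $k_0\ge1/p$. Consider a block $Y\le k<2Y$ with $Y\ge k_0$. The points $kp/2$ have spacing $p/2$ and lie in at most $CYp$ unit intervals. Each interval contributes at most $C(1+(k_0/Y)^2/p)$ to the sum of the minima. So the block contributes at most $C(Yp+k_0^2/Y)$. Summing over dyadic blocks gives
\[
\sum_{k_0\le k\le nT}\nu_k\le C(nTp+k_0)\le Ck_0 .
\]
The terms with $k<k_0$ sum to at most $k_0+1$, and those with $k>nT$ to at most $CnT^{-3}$. Thus $\sum_k\nu_k\le CnK^{-(1-\beta)/4}$, and Lemma~\ref{lem:error} gives the assertion.
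\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:lower} and~\ref{thm:peak} use only $n_0\ge1$ and $n_{j+1}\ge\lambda n_j$. Both theorems therefore hold for every lacunary sequence of real frequencies.
\end{remark}

\subsection{Integer ratios}
If $\lambda$ is an integer, there are exact periods at all scales, and we use them simultaneously.

\begin{theorem}\label{thm:integer}
Let $\lambda\ge2$ be an integer. Then $\overline e_W(\eps)\le C\eps^{\beta/(\beta+2)}$ for small $\eps$. Conversely, every measurable reconstruction $\hat u=\hat u(y_\eps)$ satisfies
\[
\sup_\vartheta\big(\E\|\hat u-\uex\|^2\big)^{1/2}\ge c\,\eps^{\beta/(\beta+2)}.
\]
\end{theorem}
\begin{proof}
Choose $n=\lambda^\ell$ with $n^{-\beta-2}\asymp\eps$. Two ground truths with $\vartheta_\ell=0$ and $\vartheta_\ell=\pi$, and otherwise equal phases, differ by $2n^{-\beta}\cos(2\pi nx)$. This is an eigenfunction of $A$, and its image under $S$ has norm at most $C\eps$. The laws of the data thus have bounded Kullback--Leibler divergence. The lower bound follows from Le Cam's two point method \cite[Theorem~2.2]{Tsybakov}.

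For the upper bound fix $\gamma\in(4/5,1)$ with $2-5\gamma/4>\beta$. We proceed in five steps.

\smallskip\noindent\textbf{Step 1: The operator.}
Let $e_k=e^{2\pi ikx}$ for $k\in\Z$, and let $\Lambda_l=n^{-4}(n/n_l)^\gamma$ for $0\le l\le\ell$. Define $Le_0=0$. For $k\ne0$ define $Le_k=\Lambda_le_k$, where $l\le\ell$ is maximal such that $n_l$ divides $k$.

The squared distance of $v$ from the constants is $\int_0^1E_r(v)\dd r$. Its squared distance from the functions of period $1/n_l$ is $n_l^{-1}\sum_{0<i<n_l}E_{i/n_l}(v)$. Consequently
\begin{equation}\label{eq:comb}
\langle Lv,v\rangle=n^{-4}\int_0^1E_r(v)\dd r+\sum_{l=1}^\ell\frac{\Lambda_{l-1}-\Lambda_l}{n_l}\sum_{0<i<n_l}E_{i/n_l}(v).
\end{equation}

Let $S_0e_k=(1+4\pi^2\rho k^2)^{-1}e_k$ be the periodic counterpart of $S$. Put $G=(S^2+L)^{-1}$ and $G_0=(S_0^2+L)^{-1}$. Since $S$ and $S_0$ preserve mean values, $\|G\|,\|G_0\|\le n^4$. As $S^2\le G^{-1}$, $L\le G^{-1}$ and $S_0^2\le G_0^{-1}$, it follows that
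\begin{equation}\label{eq:G}
\|GS\|,\ \|GL^{1/2}\|,\ \|G_0S_0\|\le n^2 .
\end{equation}

Every function in the range of $S-S_0$ solves $y=\rho y''$ with $y'(0)=y'(1)$. Moreover $S\ne S_0$, and $S\ge S_0$ by the inclusion of the form domains. Hence
\[
S=S_0+\langle\cdot,q\rangle q,
\]
where $q$ is a nonzero real multiple of $\sinh((x-\frac12)/\sqrt\rho)$. Direct integration gives $\langle q,e_0\rangle=0$ and $|\langle q,e_k\rangle|\asymp1/|k|$ for $k\ne0$.

\smallskip\noindent\textbf{Step 2: Variance.}
Let $m_l=\Lambda_l^{-1/4}\ge n_l$. For $b\in\{2,4,6\}$,
\[
\sum_{k>0,\ n_l\mid k}\frac{k^{-b}}{(k^{-4}+\Lambda_l)^2}\le C\frac{m_l^{9-b}}{n_l}=Cn^{8-b}(n/n_l)^{1-(9-b)\gamma/4}.
\]
The last exponent is negative for $b=2,4$ and positive for $b=6$. We sum over $l$ and use $m_0=n^{1-\gamma/4}\le n^{4/5}$. This gives
\begin{equation}\label{eq:G0}
\begin{gathered}
\|G_0q\|\le Cn^3,\qquad\|G_0S_0\|_{\mathrm{HS}}\le Cn^2,\\
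\|G_0S_0q\|\le Cm_0^{3/2}\le Cn^2/m_0 .
\end{gathered}
\end{equation}
The operator $GS-G_0S_0=G(S_0^2-S^2)G_0S+G_0(S-S_0)$ has rank at most three. By \eqref{eq:G} its norm is at most $2n^2$. Hence $\|GS\|_{\mathrm{HS}}\le Cn^2$.

\smallskip\noindent\textbf{Step 3: The boundary term.}
We show that $\|Gq\|\le Cn^3/m_0$. Let $z=Gq$, $\eta=\langle z,q\rangle\ge0$ and $\eta'=1-\langle Sz,q\rangle$. Since $S^2z=S_0^2z+\eta S_0q+(1-\eta')q$, we have
\begin{equation}\label{eq:z}
z=\eta'G_0q-\eta\,G_0S_0q .
\end{equation}
Put $X=\langle G_0q,q\rangle$, $Y=\langle G_0S_0q,q\rangle$ and $Z=\langle G_0Lq,q\rangle$. In the basis $(e_k)$ these are sums of nonnegative terms, and $X>0$. The terms with $0<k\le m_0$ give $Y\ge cm_0$. The terms with $k\ge n$ give $Z\ge c/n$.

Testing \eqref{eq:z} with $q$ yields $\eta'X=\eta(1+Y)$, so $\eta'\ge0$. Inserting \eqref{eq:z} into $\eta'=1-\langle z,S_0q\rangle-\eta\|q\|^2$ yields
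\[
\eta'(1+Y)+\eta Z=1 .
\]
Thus $\eta'\le C/m_0$ and $\eta\le Cn$. The claim follows from \eqref{eq:z} and \eqref{eq:G0}.

\smallskip\noindent\textbf{Step 4: Bias.}
Let $k=\pm n_j$ with $j\le\ell$. Apply $G$ to $S_0e_k=Se_k-\langle e_k,q\rangle q$. By \eqref{eq:G} and Step~3,
\[
\|GLe_k\|=\Lambda_j\|Ge_k\|\le C\Lambda_j\big(n_j^2n^2+n_jn^3/m_0\big)\le C(n_j/n)^{2-5\gamma/4},
\]
where we used $1/m_0\le(n_j/n)^{1-\gamma/4}$. By the choice of $\gamma$, $\|GLu_\le\|\le Cn^{-\beta}$. From \eqref{eq:G}, \eqref{eq:zeta} and \eqref{eq:split} we further get
\[
\|GL\zeta\|\le n^2\Lambda_0^{1/2}\|\zeta\|\le Cn^{-\beta},\qquad\|GLg\|\le\|g\|+\|GS\|\,\|Sg\|\le Cn^{-\beta}.
\]
The reconstruction $G(S^2\uex+\eps S\xi)$ has error $-GL\uex+\eps GS\xi$. Its root mean square is therefore at most $C(n^{-\beta}+\eps n^2)\le C\eps^{\beta/(\beta+2)}$.

\smallskip\noindent\textbf{Step 5: Admissible weights.}
Spread each point mass in \eqref{eq:comb} uniformly over an interval of length $h$. The resulting operators $L_h$ converge strongly to $L$ as $h\to0$. The form $\langle L_hv,v\rangle+h|v|_{H^s}^2$ equals $|v|_\sigma^2$ for some $\sigma\in W$. For this weight $u_\sigma=G_h(S^2\uex+\eps S\xi)$, where the solution operator $G_h$ satisfies $\|G_h\|\le n^4$. For $F\in L^2(\Omega)$ and $v\in H^s(\Omega)$, testing the equation for $G_hF$ with $G_hF-v$ gives
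\[
\|G_hF-v\|\le n^4\|F-(S^2+L_h)v\|+n^2h^{1/2}|v|_{H^s}.
\]
Letting first $h\to0$ and then $v\to GF$ shows that $G_h\to G$ strongly. The functions $S^2\uex$ form a relatively compact set, so the convergence on them is uniform in the phases. The noise term converges in mean square by dominated convergence. Hence the bound of Step~4 holds for $u_\sigma$ if $h$ is small.
\end{proof}

\section{The order of convergence}
\subsection{Preliminaries}
The Mahler measure of $P=a_d\prod_{\nu=1}^d(X-\mu_\nu)$ is
\[
M(P)=|a_d|\prod_\nu\max\{1,|\mu_\nu|\}.
\]
It is multiplicative, and for bounded degree it is comparable to the largest modulus of a coefficient. For algebraic $\lambda$, $M(\lambda)$ is the measure of its minimal polynomial in $\Z[X]$.

Let $P\in\Z[X]$ be irreducible with root $\mu$, and let $\mathcal O$ be the ring of integers of $\Q(\mu)$. We use three standard facts. The first two are consequences of Gauss' lemma, see \cite[Section~1.6]{BG}. The third is Minkowski's theorem \cite[Theorem~I.5.3]{Neukirch}.
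\begin{enumerate}[label=(F\arabic*)]
\item The coefficients of $P/(X-\mu)$ lie in $\mathcal O$.
\item The denominator ideal $\mathfrak b=\{y\in\mathcal O:y\mu\in\mathcal O\}$ has norm $|a_d|$. The denominator ideal of $\mu^m$ is $\mathfrak b^m$.
\item Let $\mathfrak a\subset\mathcal O$ be a nonzero ideal. For each embedding $\iota$ of $\Q(\mu)$ into $\mathbb C$ let $c_\iota=c_{\bar\iota}>0$. If $\prod_\iota c_\iota\ge C_\mu\operatorname{Norm}(\mathfrak a)$, where $C_\mu$ depends only on the field, then some nonzero $y\in\mathfrak a$ satisfies $|\iota y|\le c_\iota$ for all $\iota$.
\end{enumerate}

A polynomial $Q=\sum_lq_lX^l$ acts on finite sequences $x=(x_0,x_1,\dots)$ by $(Qx)_i=\sum_lq_lx_{i+l}$, for those $i$ for which this is defined.

\begin{lemma}\label{lem:height}
Let $P\in\Z[X]$ be irreducible of degree $d\ge1$ with roots $\mu_1,\dots,\mu_d$, and let $Q_\nu=P/(X-\mu_\nu)$. Let $m\ge1$, and let $x_0,\dots,x_{m+d-1}$ be integers with $x_0\ne0$ and $Px=0$. Then
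\[
M(P)^m\le\prod_\nu\max\{|(Q_\nu x)_0|,|(Q_\nu x)_m|\}.
\]
\end{lemma}
\begin{proof}
The equation $Px=0$ gives $(Q_\nu x)_m=\mu_\nu^m(Q_\nu x)_0$. The coefficients of $Q_1$ are integer polynomials in $\mu_1$ of the degrees $0,\dots,d-1$, so they are linearly independent over $\Q$. Hence $y=(Q_1x)_0\ne0$. By (F1), $y$ and $\mu_1^my$ are algebraic integers. By (F2), $y\in\mathfrak b^m$, and therefore
\[
\prod_\nu|(Q_\nu x)_0|=|\operatorname{Norm}(y)|\ge|a_d|^m .
\]
Multiply this by $\prod_\nu\max\{1,|\mu_\nu|\}^m$.
\end{proof}

\subsection{Almost periods}
For $K>2\lambda$ put $\ell=\lfloor\log K/\log\lambda\rfloor$. Let $t(K)$ be the least $t\ge1/2$ such that
\[
\dist(t\lambda^{-i},\Z)\le1/K\qquad\text{for }0\le i\le\ell .
\]
It exists by Dirichlet's approximation theorem. If $n=\lambda^j\ge K$, then $t(K)/n$ is the smallest $p\ge1/(2n)$ which is an almost period, with accuracy $1/K$, of all frequencies in $[n/K,n]$. None of the numbers $t(K)\lambda^{-i}$, $0\le i\le\ell$, lies in $[1/(2\lambda),1/2)$. Hence
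\begin{equation}\label{eq:tmin}
t(K)\lambda^{-\ell}\ge1/2,\qquad\text{and so}\qquad t(K)\ge K/(2\lambda).
\end{equation}

\begin{proposition}\label{prop:periods}
If $\lambda$ is algebraic, then $cK^{D(\lambda)}\le t(K)\le CK^{D(\lambda)}$ for large $K$. If $\lambda$ is transcendental, then $\log t(K)/\log K\to\infty$ as $K\to\infty$.
\end{proposition}
\begin{proof}
Let $t=t(K)$. For $0\le i\le\ell$ let $x_i$ be the integer nearest to $t\lambda^{i-\ell}$. By \eqref{eq:tmin}, $x_0\ne0$. For every polynomial $Q=\sum_lq_lX^l$,
\begin{equation}\label{eq:round}
|(Qx)_i-t\lambda^{i-\ell}Q(\lambda)|\le K^{-1}\sum_l|q_l| .
\end{equation}
In the first two steps $\lambda$ is algebraic, with minimal polynomial $P$ of degree $d$. By \eqref{eq:D} we then have $K^{d-1}M(\lambda)^\ell\asymp K^{D(\lambda)}$.

\smallskip\noindent\textbf{Step 1: Upper bound.}
For $\iota\ne\mathrm{id}$ let $c_\iota=(dK)^{-1}\max\{1,|\iota\lambda|\}^{-\ell}$. By (F2) and (F3) there is a nonzero $y\in\mathfrak b^\ell$ with $|\iota y|\le c_\iota$ for $\iota\ne\mathrm{id}$ and
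\[
|y|\le CK^{d-1}M(\lambda)^\ell\lambda^{-\ell}.
\]
The norm of $y$ is a nonzero integer and $c_\iota\le1$, so $|y|\ge1$. For $0\le i\le\ell$ the number $y\lambda^i$ is an algebraic integer. Its trace lies in $\Z$ and differs from $y\lambda^i$ by at most $1/K$. Hence $t\le|y|\lambda^\ell\le CK^{d-1}M(\lambda)^\ell$.

\smallskip\noindent\textbf{Step 2: Lower bound.}
By \eqref{eq:round}, the integer sequence $Px$ vanishes for large $K$. If $\mu_\nu\ne\lambda$, then $Q_\nu(\lambda)=0$, and so $|(Q_\nu x)_i|\le C/K$. If $\mu_\nu=\lambda$, then $|(Q_\nu x)_i|\le Ct$. Lemma~\ref{lem:height} gives $M(\lambda)^{\ell-d+1}\le CtK^{1-d}$.

\smallskip\noindent\textbf{Step 3: Transcendental ratios.}
Suppose that $t(K)\le K^b$ for a fixed integer $b$ and arbitrarily large $K$. We show that $\lambda$ is algebraic.

Let $d=2b+1$. There are more than $K^{b+1}$ polynomials $Q$ of degree at most $d$ with integer coefficients in $[0,K^{1/2}]$. On them $(Qx)_0$ takes at most $CK^{b+1/2}$ values. Taking a difference, we find a nonzero $\tilde P\in\Z[X]$ of degree at most $d$, with coefficients bounded by $K^{1/2}$, such that $(\tilde Px)_0=0$.

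Every divisor $Q$ of $\tilde P$ in $\Z[X]$ satisfies $M(Q)\le M(\tilde P)\le CK^{1/2}$. By \eqref{eq:round},
\begin{equation}\label{eq:divisor}
|(Qx)_i-t\lambda^{i-\ell}Q(\lambda)|\le CK^{-1/2}.
\end{equation}
In particular $|(Qx)_{i+1}-\lambda(Qx)_i|<1$ for large $K$. So $(Qx)_0=0$ implies $Qx=0$.

Let $P$ be a divisor of $\tilde P$ of least degree with $Px=0$. It is not constant, since $x_0\ne0$. Write $P=P_*Q$, where $P_*$ is irreducible and not constant. The sequence $x'=Qx$ satisfies $x_0'\ne0$ and $P_*x'=0$. Its entries are bounded by a fixed power of $K$, and so are the coefficients of $P_*/(X-\mu)$ for each root $\mu$ of $P_*$. Lemma~\ref{lem:height} gives $M(P_*)^{\ell-d}\le K^C$. Since $\ell\asymp\log K$, the measure $M(P_*)$ is bounded. Thus $P_*$ belongs to a finite set which does not depend on $K$.

Finally, \eqref{eq:divisor} with $i=0$ gives $|t\lambda^{-\ell}Q(\lambda)|\ge1/2$ and $|t\lambda^{-\ell}P(\lambda)|\le CK^{-1/2}$. Hence $|P_*(\lambda)|\le CK^{-1/2}$. As $K$ is arbitrarily large, a polynomial of the finite set vanishes at $\lambda$.
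\end{proof}

\subsection{The main result}
Recall that $\theta_N=\beta/(\beta+2+N/2)$, and let $1/\infty=0$. Since $M(\lambda)\ge\lambda$, we have $D(\lambda)\ge1$, with equality exactly for integers.

\begin{theorem}\label{thm:main}
Let $\lambda>1$ and $s,\beta\in(0,1)$.
\begin{enumerate}[label=\roman*)]
\item Let $V$ be the set of constant weights or the set of nonincreasing weights in $W$. Then $\theta^+(V)\le\theta_N$. If $s>\beta$, then $\theta^-(V)=\theta^+(V)=\theta_N$.
\item If $N=1$, then
\[
\theta_1+\frac{\beta(1-\beta)}{200\,D(\lambda)}\le\theta^-(W)\le\theta^+(W)\le\theta_1+\frac{10}{(1-\beta)\,D(\lambda)} .
\]
In particular, both orders exceed $\theta_1$ if $\lambda$ is algebraic, and both equal $\theta_1$ if $\lambda$ is transcendental.
\item If $N=1$ and $\lambda$ is an integer, then $\overline e_W(\eps)\asymp\eps^{\beta/(\beta+2)}$, which is the minimax rate for the family \eqref{eq:truth}.
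\item If $N\in\{2,3\}$, then $\theta^+(W)\le\theta_N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in i) and iv) follow from Lemma~\ref{lem:nonres} and Corollary~\ref{cor:lower} by letting $\tau\to0$. The lower bound in i) is Proposition~\ref{prop:sobolev}, and iii) is Theorem~\ref{thm:integer}. It remains to prove ii). Write $D=D(\lambda)$.

Theorem~\ref{thm:peak} with $K=1$, $p=1/n$ and $\eps=n^{-\beta-5/2}$ gives $\theta^-(W)\ge\theta_1$ for every $\lambda$. Now let $\lambda$ be algebraic, let $n=\lambda^j$ be large, and put $K=c_0n^{1/(2D)}$ with $c_0\le1$. By Proposition~\ref{prop:periods} we can fix $c_0$ such that $t(K)\le n^{1/2}$. In view of \eqref{eq:tmin}, Theorem~\ref{thm:peak} applies with $p=t(K)/n$. With $\delta=(1-\beta)/(16D)$ it gives
\[
\overline e_W(\eps)\le C\big(n^{-\beta}+\eps n^{5/2-\delta}\big).
\]
Balancing the two terms, we obtain
\[
\theta^-(W)\ge\frac{\beta}{\beta+5/2-\delta}\ge\theta_1+\frac{\beta\delta}{(7/2)^2}\ge\theta_1+\frac{\beta(1-\beta)}{200D}.
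\]

For the upper bound suppose first that $D>10/(1-\beta)$, and let $1/D<\tau\le(1-\beta)/10$. By Proposition~\ref{prop:periods}, $t(n^\tau)>n$ for all large $n$. By Lemma~\ref{lem:nonres}~iii), all weights are then $(n,n^\tau)$-nonresonant for large $n=\lambda^j$. Corollary~\ref{cor:lower} and $\tau\to1/D$ give $\theta^+(W)\le\theta_1+2/D$.

If $D\le10/(1-\beta)$, it suffices to show $\theta^+(W)\le1$. Taking $v=1$ in \eqref{eq:opt} gives $\langle u_\sigma-\uex,1\rangle=\eps\langle\xi,1\rangle$ for every $\sigma$. Hence $\underline e_W(\eps)\ge c\,\eps$.
\end{proof}

\begin{remark}
We have $D=2$ for the golden ratio, $D=3$ for $\lambda=\sqrt2$, and $D=\infty$ for $\lambda=e$. A bounded subset of $(1,\infty)$ contains only finitely many $\lambda$ with $D(\lambda)$ below a given bound. So for $N=1$ the orders $\theta^\pm(W)$, as functions of $\lambda$, are continuous at every transcendental number and discontinuous at every algebraic one.
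\end{remark}

\begin{remark}
For algebraic $\lambda$ the exact value of $\theta^+(W)$ is not determined here, and that of $\theta^-(W)$ only for integers. Our results concern the optimal value of the learning problem. They do not say how many training pairs are needed to find a weight whose validation error has the optimal order.
\end{remark}

\end{document}
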